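# Directional Convergence of Muon: A Sharp Threshold at Three Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon with a fixed number of Newton–Schulz (NS) iterations drives the loss to zero on separable data, but it can miss the spectral max-margin classifier. We ask whether it selects any classifier at all. For full-batch Muon with Frobenius normalization and $q$ cubic iterations, we prove that the iterates converge in direction on every separable multiclass problem if and only if $q\le3$. At these depths the limit solves a variational inequality and does not depend on initialization, momentum or learning rate. For every $q\ge4$, there is an open set of datasets on which, from every initialization in a prescribed ball, the normalized spectral margin has no limit and some test predictions change infinitely often. Four classes suffice when $q\ge5$, and this number is minimal. The same failure occurs for five rounds of Muon's original quintic polynomial, used without a stabilizer.

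## 1 Introduction

On separable data the weights of a linear classifier diverge, and the implicit bias of an optimizer is read from their direction. Gradient descent selects the Euclidean max-margin direction (Soudry et al., 2018). Muon (Jordan et al., 2024) maximizes the spectral margin if it orthogonalizes its momentum exactly (Fan et al., 2025).

Implementations replace exact orthogonalization by a few NS iterations. Anonymous (2026) bounds the resulting loss of margin. For classifiers with two columns, that paper also shows that each fixed depth is steepest descent in some strictly convex norm, so the direction converges. The norm is obtained by integrating along a plane curve. In higher dimensions, the paper's fixed-depth guarantee is a bound on the *limit inferior* of the margin. This leads to our question:

*At which Newton–Schulz depths does Muon have a limiting classifier?*

One might expect the most accurate approximations to be the safest. We find the opposite.

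**Our Contributions.** First, for $q\le3$ we prove directional convergence in every dimension and identify the limit. Steepest-descent theory does not cover $q=2,3$, and we use a revealed-preference inequality for the NS map instead. Second, for every $q\ge4$ we construct open sets of datasets on which three groups of examples take turns dominating the gradient forever. The phases grow so quickly that their effects never average out. Third, for $q\ge5$ we show that convergence is guaranteed exactly when there are at most three classes.

## 2 Related Work

**Implicit bias of Muon.** The closest work is Anonymous (2026), whose setting we adopt. Its Lemma 4.6 gives convergence for two columns, and its loss potential and momentum tracking underlie our Lemma 4.4. Wu et al. (2026) show that a fixed positive stabilizer in the normalization leads to the Frobenius max-margin direction under suitable step sizes. Without a stabilizer, they compute the limit for a single example. Their nonconvergence result for the quintic concerns growing depth at a fixed training time. We fix the depth and let time grow.

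**Nonconvergence of optimizers.** Muon can fail to optimize nonsmooth objectives (Parshakova et al., 2026) and stochastic ones (Do et al., 2026). Gronich & Vardi (2026) show that the limiting direction of Adam on homogeneous networks can depend on initialization. In our examples the model is linear, the loss is smooth and tends to zero, and no limiting direction exists.

**Demand theory and game dynamics.** The link between the weak axiom of revealed preference and the Slutsky matrix is classical (Kihlstrom et al., 1976). Ji & Telgarsky (2021) analyze implicit bias through the dynamics of the softmax weights. Our relative-entropy arguments are those used for evolutionarily stable states and rock–paper–scissors games (Hofbauer & Sigmund, 1998). The nonconvergence of time averages in such games is also known (Gaunersdorfer & Hofbauer, 1995). Our contribution is to determine when the NS map can produce these dynamics, and to realize them with cross-entropy training.

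## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the spectral norm. A matrix is *centered* if its rows sum to zero. Positive constants $c,C$ may change from line to line.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$. For $c\ne y_i$, put $A_{ic}=(e_{y_i}-e_c)h_i^\top$. The loss, the margin and the normalized spectral margin are
$$\mathcal L(W)=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-\langle A_{ic},W\rangle}\Big),\qquad m(W)=\min_{i,c}\langle A_{ic},W\rangle,\qquad \widehat\gamma(W)=\frac{m(W)}{\|W\|_{\rm op}}.$$
Let $K$ be the convex hull of the $A_{ic}$. We assume separability, which is equivalent to $0\notin K$. Matrices in $K$ are centered and have rank at most $p=\min\{k-1,d\}$. We also use
$$f(W)=\log\sum_{i,c}e^{-\langle A_{ic},W\rangle},\qquad \lambda_{ic}(W)=e^{-\langle A_{ic},W\rangle-f(W)},\qquad S(W)=-\nabla f(W)=\sum_{i,c}\lambda_{ic}A_{ic}\in K.$$

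**Newton–Schulz (NS).** Let $\psi$ be an odd polynomial such that $g(s)=\psi(s)/s$ is positive on $[0,1]$. For $S\ne0$, let $F(S)$ apply $\psi$ to the singular values of $X=S/\|S\|$:
$$F(S)=g\big((XX^\top)^{1/2}\big)X.\tag{1}$$
This map is smooth, bounded, odd and invariant under positive scaling. *Cubic NS of depth $q$* is $\psi=\phi^{\circ q}$ with $\phi(s)=\frac32s-\frac12s^3$. The *tuned quintic* is the five-fold composition of $3.4445s-4.7750s^3+2.0315s^5$ (Jordan et al., 2024). It has $g>0$ because $4.7750^2<4\cdot3.4445\cdot2.0315$.

**Muon.** For $\beta\in[0,1)$ and $M_{-1}=0$, the iteration is
$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad W_{t+1}=W_t-\eta_tF(M_t).$$
Here $\eta_t=\eta_0(t+1)^{-a}$ with $\eta_0>0$ and $0<a\le1$. We put $H_T=\sum_{t<T}\eta_t$.

## 4 Main Results

### 4.1 Convergence up to Depth Three

**Theorem 4.1 (Equilibrium bias).** *Use cubic NS, and suppose that $q\le3$ or $p\le2$. Then exactly one $S^*\in K$ satisfies*
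$$\langle F(S^*),S-S^*\rangle\ge0\qquad\text{for all }S\in K.\tag{2}$$
*For all $W_0,\beta,\eta_0,a$, we have $W_T/H_T\to F(S^*)$.*

Condition (2) says that the limiting classifier is the NS image of a convex combination of its own minimum-margin constraints. For $q=0$ it is the optimality condition of the Euclidean max-margin problem. For $q=2,3$ and $p\ge3$, the map $F$ is not steepest descent in any norm (Remark C.1).

### 4.2 Nonconvergence from Depth Four

**Theorem 4.2 (Persistent oscillation).** *Use cubic NS with $q\ge4$, or the tuned quintic. Let $k_0=9$ for cubic depth four, and $k_0=4$ otherwise. Fix $k\ge k_0$, the parameters $\beta,\eta_0,a$, and a radius $R_0$.*

*There is a nonempty open set of separable $k$-class datasets, with $n=6k$ and a fixed $d\le3k+11$, on which every run with $\|W_0\|\le R_0$ satisfies*
$$\mathcal L(W_T)\to0\qquad\text{and}\qquad\liminf_{T\to\infty}\widehat\gamma(W_T)<\limsup_{T\to\infty}\widehat\gamma(W_T).$$
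*In particular, $W_T/\|W_T\|$ does not converge. If $k=k_0$, each such run has a nonempty open set of test inputs whose predicted label changes infinitely often.*

Openness refers to perturbing the inputs while keeping the labels. For $q\ge5$, our smallest example has four classes, 24 examples and 18 features.

**Corollary 4.3 (Sharp threshold).** *Muon with cubic depth $q$ converges in direction on every separable dataset if and only if $q\le3$. For $q\ge5$, it converges in direction on every separable $k$-class dataset if and only if $k\le3$. Both statements remain true if only $W_0=0$ is allowed.*

### 4.3 Proof Sketches

The first lemma removes momentum from the analysis.

**Lemma 4.4 (Reduction).** *We have $\mathcal L(W_t)\to0$ and*
$$W_{t+1}=W_t+\eta_t\big(F(S(W_t))+\xi_t\big),\qquad \xi_t\to0.$$
*Suppose further that $0<\gamma\le\|S\|\le R$ on $K$, and let $\delta\in(0,1)$. There are $C=C(\psi,n,k)$ and $\bar\eta=\bar\eta(\psi,n,k,\beta,\gamma,R,\delta)>0$ such that, if $\eta_0,\|W_0\|\le\bar\eta$, then*
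$$f(W_t)\le0\quad\text{and}\quad\|\xi_t\|\le\delta\qquad\text{whenever}\quad H_t\ge\frac C\gamma\log\frac{2R}{\gamma\delta}.$$

The threshold is decided by the *Slutsky form*
$$\mathcal B_X(U,V)=\langle U,DF(X)V\rangle,\qquad U,V\perp F(X).$$
Up to depth three, this form is positive on perturbations of the singular values. That yields a global inequality.

**Lemma 4.5 (Weak axiom).** *Use cubic NS with $q\le3$ or $p\le2$. For distinct nonzero $S,S'$ of rank at most $p$,*
$$\langle F(S),S'-S\rangle\ge0\quad\Longrightarrow\quad\langle F(S'),S'-S\rangle>0.$$

Lemma 4.5 makes $f(W)+\langle S^*,W\rangle$ a Lyapunov function, **which proves Theorem 4.1** (Appendix B).

At larger depths, the two leading singular values can both saturate. Trading one against the other then barely changes their outputs. It still changes the Frobenius norm, and hence the outputs of the small singular values. This indirect effect destroys positivity.

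To quantify it, consider a spectrum $(s_1,s_2,s_3,\dots,s_3)$ with positive entries, unit norm and $r$ copies of $s_3$. Put $\rho=(s_1^2,s_2^2,rs_3^2)$, $g_i=g(s_i)$, $\psi_i'=\psi'(s_i)$, and
$$N=\sum_i\rho_ig_i,\qquad \Omega=\rho_1g_1\psi_2'\psi_3'+\rho_2g_2\psi_1'\psi_3'+\rho_3g_3\psi_1'\psi_2',$$
$$\Delta=(g_2-g_1)(\psi_3'-\psi_1')-(g_3-g_1)(\psi_2'-\psi_1').$$

**Lemma 4.6 (Cycling spectra).** *Each map in Theorem 4.2 has such a spectrum with $r=k_0-3$ and*
$$0<4N\Omega<\rho_1\rho_2\rho_3\Delta^2.\tag{3}$$

Under (3), the Slutsky form on a certain plane has positive determinant and indefinite symmetric part. Three nearby matrices then play an unstable rock–paper–scissors game. These matrices have rank at least three, whereas each $A_{ic}$ has rank one. We therefore build groups of examples whose shared auxiliary features force each group to act through its average. The three group margins spiral outward, **which proves Theorem 4.2** (Appendix C).

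## 5 Discussion and Conclusion

A fixed NS depth affects both which classifier Muon approaches and whether it approaches one. Three cubic iterations always produce a unique limit, while four or more need not. For any other polynomial with $g>0$, inequality (3) is a sufficient test for the same failure.

These results concern exact arithmetic, full gradients and normalization without a stabilizer. The oscillation we construct is small and slow, and we make no claim about how often it occurs on real data. For $q=4$, the least number of classes that permits nonconvergence lies between four and nine, and we have not determined it.

## A Proof of the Reduction Lemma

We adapt Proposition B.12 and Lemma B.13 of Anonymous (2026), keeping the dependence on $R$ explicit.

Let $p_{ic}(W)$ be the model probability of class $c\ne y_i$ on example $i$, and set $\widetilde S=\sum p_{ic}A_{ic}/\sum p_{ic}\in K$. The matrix $-M_t$ is a positive multiple of $\sum\bar p_{ic}A_{ic}$, where $\bar p_{ic}$ averages $p_{ic}(W_{t-j})$ with weights proportional to $\beta^j$. Since $\|\nabla\log p_{ic}\|\le2R$,
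$$\Big|\frac{\bar p_{ic}}{p_{ic}(W_t)}-1\Big|\le\theta_t:=\sum_{j=0}^t\beta^j\big(e^{CR(H_t-H_{t-j})}-1\big).$$
We have $H_t-H_{t-j}\le H_j$, with $H_j=o(j)$ and $H_j\le j\eta_0$. Dominated convergence gives $\theta_t\to0$. It also gives $\sup_t\theta_t\to0$ as $\eta_0\to0$.

Similarly, $p_{ic}e^{\langle A_{ic},W\rangle}\in[1-e^{f(W)},1]$. A relative error $\theta$ in positive weights changes their normalization by at most $2\theta$ in $\ell_1$. Since $F$ is $C/\gamma$-Lipschitz on $K$,
$$\|F(-M_t)-F(\widetilde S(W_t))\|\le\frac{CR}\gamma\theta_t,\qquad \|\xi_t\|\le\frac{CR}\gamma\big(\theta_t+e^{f(W_t)}\big).\tag{4}$$

Let $\Phi=\log(e^{n\mathcal L}-1)$. Expanding the product $e^{n\mathcal L}$ shows that $\Phi\ge f$. With $p_i=\sum_cp_{ic}$,
$$-\nabla\Phi=\kappa\widetilde S,\qquad\kappa=\frac{\sum_ip_i}{1-\prod_i(1-p_i)}\in[1,n].$$
The function $u\mapsto\log(e^u-1)$ is concave, and $\nabla^2(n\mathcal L)\preceq R^2(\sum_ip_i)I$. Hence $\nabla^2\Phi\preceq nR^2I$. Writing $g_{\min}=\min_{[0,1]}g$, we have $\langle S,F(S)\rangle\ge g_{\min}\gamma$ on $K$. Therefore
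$$\Phi(W_{t+1})\le\Phi(W_t)-\kappa\eta_t\big(g_{\min}\gamma-CR^2\theta_t/\gamma\big)+CR^2\eta_t^2.$$
For large $t$, the decrease is at least $g_{\min}\gamma\eta_t/2$. Thus $\Phi(W_t)\to-\infty$, and (4) gives the first claim.

For small $\bar\eta$, the same decrease holds from $t=0$, and $\Phi(W_0)\le n\log k+1$. So $f(W_t)\le n\log k+1-g_{\min}\gamma H_t/2$, and (4) gives the second claim. ∎

## B Convergence

### B.1 A Scalar Inequality

For cubic NS, put $x_j=1-\phi^{\circ j}(s)^2$. Then
$$x_0=1-s^2,\qquad x_{j+1}=\frac{x_j^2(3+x_j)}4,\qquad g(s)=\prod_{j<q}\Big(1+\frac{x_j}2\Big),\qquad\psi'(s)=\prod_{j<q}\frac{3x_j}2.\tag{5}$$
Hence $g$, $\psi'$ and $\ell:=\psi'/g=\prod_{j<q}3x_j/(2+x_j)$ are nonincreasing on $[0,1]$. Also $\ell\le1$, and $\psi'>0$ on $[0,1)$.

**Lemma B.1.** *If $q\le3$ and $0\le s\le1/\sqrt2$, then $\sqrt{\ell(s)}+\big(s^2/(1-s^2)\big)^{1/4}\ge1$.*

*Proof.* Since $\ell$ is nonincreasing in $q$, take $q=3$. For $s\le1/5$,
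$$1-\sqrt\ell\le1-\ell\le\sum_{j<3}(1-x_j)\le\big(1+\tfrac94+\tfrac{81}{16}\big)s^2\le9s^2\le\sqrt s,$$
which suffices. On each interval below, bound the first term at the right endpoint using (5), and the second term at the left endpoint.

| Range of $s^2$ | $[\frac1{25},\frac18]$ | $[\frac18,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\frac25]$ | $[\frac25,\frac12]$ |
|---|---|---|---|---|---|
| First term is at least | 0.67 | 0.40 | 0.27 | 0.19 | 0.10 |
| Second term is at least | 0.45 | 0.61 | 0.75 | 0.84 | 0.90 |

Every column sums to at least one. ∎

### B.2 Proof of Lemma 4.5

For a nonzero vector $x\in\mathbb R^p_{\ge0}$, write $F(x)=\psi(x/\|x\|)$, applied entrywise.

**Positivity of the Slutsky form.** Let $s\ge0$ be a unit vector with largest entry $s_1$, and let $0\ne v\perp\psi(s)$. We claim that $\mathcal B_s(v,v)>0$.

Put $N=\langle s,\psi(s)\rangle$ and $u=v-\langle s,v\rangle s$. Then $u\ne0$, $u\perp s$, $DF(s)v=(\psi_i'u_i)_i$, and $\langle s,v\rangle=-\langle\psi(s),u\rangle/N$.

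If $p=1$, there is no such $v$. If $p=2$, we may take $v=(\psi(s_2),-\psi(s_1))$. Then $u=N(s_2,-s_1)$, and
$$\mathcal B_s(v,v)=N\big(\psi_1's_2\psi(s_2)+\psi_2's_1\psi(s_1)\big)>0.$$

Now let $q\le3$, with $p$ arbitrary. Using $u\perp s$ to remove the first coordinate from two sums,
$$N\mathcal B_s(v,v)=N\sum_i\psi_i'u_i^2-\Big(\sum_{i\ge2}s_i(g_i-g_1)u_i\Big)\Big(\sum_{i\ge2}s_i(\psi_i'-\psi_1')u_i\Big).$$
Apply $AB\le(A+B)^2/4$ and Cauchy–Schwarz. Since $g_i\ge g_1$ and $\psi_i'\ge\psi_1'\ge0$, the product is at most
$$\Big(\sum_{i\ge2}\frac{s_i^2(g_i-g_1+\psi_i')^2}{4\psi_i'}\Big)\sum_{i\ge2}\psi_i'u_i^2.\tag{6}$$
For $i\ge2$ we have $s_i\le1/\sqrt2$ and $g_1/g_i\ge s_i/s_1\ge s_i/\sqrt{1-s_i^2}$. Lemma B.1 then gives $0\le\sqrt{g_i}-\sqrt{\psi_i'}\le\sqrt{g_1}$. Squaring yields $g_i-g_1+\psi_i'\le2\sqrt{g_i\psi_i'}$.

The first factor in (6) is therefore at most $\sum_{i\ge2}s_i^2g_i<N$. The second is positive because $0\ne u\perp s$. This proves the claim.

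**Vectors.** For distinct nonzero $x,y\ge0$, let $h(\tau)=\langle F(x+\tau(y-x)),y-x\rangle$ on $[0,1]$. By the claim, $h'>0$ at every zero of $h$. So $h(0)\ge0$ implies $h(1)>0$.

**Matrices.** Let $x,y$ be the ordered singular values of $S,S'$. Since $\psi$ is increasing, von Neumann's trace inequality and the hypothesis give
$$\langle F(x),y\rangle\ge\langle F(S),S'\rangle\ge\langle F(S),S\rangle=\langle F(x),x\rangle.$$
If $x\ne y$, the vector case gives $\langle F(S'),S'\rangle=\langle F(y),y\rangle>\langle F(y),x\rangle\ge\langle F(S'),S\rangle$.

If $x=y$, choose $c>0$ so small that $F(y)-cy$ is still nonnegative and ordered. The trace inequality gives $\langle F(S')-cS',S'-S\rangle\ge0$. Since $\langle S',S'-S\rangle=\|S'-S\|^2/2>0$, the conclusion follows. ∎

### B.3 Proof of Theorem 4.1

By Brouwer's theorem, $S\mapsto\operatorname{proj}_K(S-F(S))$ has a fixed point $S^*$, which satisfies (2). By Lemma 4.5, the continuous function $G(S)=\langle F(S),S-S^*\rangle$ is positive on $K\setminus\{S^*\}$. This excludes a second solution of (2).

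The function $V(W)=f(W)+\langle S^*,W\rangle$ is nonnegative, since $f(W)\ge-m(W)\ge-\langle S^*,W\rangle$. Its gradient is $S^*-S(W)$, and its Hessian is bounded. With $S_t=S(W_t)$, Lemma 4.4 gives
$$V(W_{t+1})\le V(W_t)-\eta_tG(S_t)+o(\eta_t).$$
Hence $\sum_{t<T}\eta_tG(S_t)=o(H_T)$. By compactness, for each $\delta>0$ there is $C_\delta$ with $\|F(S)-F(S^*)\|\le\delta+C_\delta G(S)$ on $K$. Summing the recursion of Lemma 4.4 now gives $W_T/H_T\to F(S^*)$. ∎

## C Nonconvergence

### C.1 Cycling Spectra and the Induced Game

**Proof of Lemma 4.6.** *Depth four.* Take $r=6$ and $\rho=(\frac8{15},\frac25,\frac1{15})$. The recursion (5) is rational and gives the following rounded values.

| $s_i^2$ | $x_1$ | $x_2$ | $x_3$ | $g_i$ | $\psi_i'$ |
|---|---|---|---|---|---|
| $8/15$ | 0.18874 | 0.028398 | 0.00061057 | 1.3693 | $7.731\cdot10^{-6}$ |
| $2/5$ | 0.32400 | 0.087235 | 0.0058734 | 1.5811 | $5.042\cdot10^{-4}$ |
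| $1/90$ | 0.97518 | 0.94509 | 0.88092 | 4.7156 | 4.0645 |

Thus $N<1.68$, $0<\Omega<0.00153$ and $\Delta>0.858$. It follows that $4N\Omega<0.0103<0.0104<\rho_1\rho_2\rho_3\Delta^2$.

*Depth at least five.* Let $\Lambda=(3/2)^q$, $r=1$ and $\rho=(\frac35-\Lambda^{-2},\frac25,\Lambda^{-2})$, so that $\rho_1>0.58$.

Since $\phi^{\circ j}(s_3)^2\le(4/9)^{q-j}$, and these bounds sum over $j<q$ to at most $4/5$, we have $\Lambda/5\le\psi_3'\le g_3\le\Lambda$. At $s_2^2=2/5$ we have $x_4<3\cdot10^{-5}$, so $\Lambda\psi_2'<10^{-6}$ for $q=5$. Each further round multiplies $\Lambda\psi_2'$ by $9x_q/4<1$. Also $0<\psi_1'\le\psi_2'$, $g_2>1.58$, and $g_1\le\rho_1^{-1/2}<1.32$. Therefore
$$\Delta\ge\tfrac14(\Lambda/5-\psi_2')-\Lambda\psi_2'\ge\Lambda/21,$$
and the right side of (3) exceeds $5\cdot10^{-4}$. Finally, $N\le\sqrt3$ and $0<\Omega\le N\Lambda\psi_2'$, so $4N\Omega<1.2\cdot10^{-5}$.

*Tuned quintic.* One round has two positive critical points, $0.5545\ldots$ and $1.0501\ldots$, both simple. Let $s_1$ be the first. Let $s_2\approx0.0488$ be the point sent to $s_1$ by two rounds, and put $r=1$ and $s_3=(1-s_1^2-s_2^2)^{1/2}$. The orbits begin
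$$s_2\mapsto0.167\mapsto s_1\mapsto1.202\mapsto0.947\mapsto0.755\mapsto1.045\mapsto0.682,$$
$$s_3\approx0.831\mapsto0.928\mapsto0.779\mapsto1.009\mapsto0.695.$$
Hence $\psi_1'=\psi_2'=0$, the zero at $s_2$ is simple, $\psi_3'\ne0$, and $g_1<2<g_2$. So $\Omega=0$ and $\Delta\ne0$. Keep $s_1$ fixed and move $s_2$ slightly, adjusting $s_3$. On one side, $\Omega=\rho_1g_1\psi_2'\psi_3'$ becomes small and positive, which gives (3). ∎

**The Slutsky form.** Fix a spectrum satisfying (3). The condition is open, so we may assume that $\psi(s_1),\psi(s_2),\psi(s_3)$ are distinct.

Let $d_0=r+2\le k-1$, and let $Q\in\mathbb R^{k\times d_0}$ be centered with orthonormal columns. The three-dimensional space
$$\mathcal V=\{Q\operatorname{diag}(v_1,v_2,v_3,\dots,v_3)\}$$
is preserved by $F$. Let $X\in\mathcal V$ have the chosen spectrum, let $J=DF(X)|_{\mathcal V}$, and let $\mathcal B$ be the Slutsky form on the plane $\mathcal T=\mathcal V\cap F(X)^\perp$.

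In orthonormal coordinates on $\mathcal V$, we have $X=(\sqrt{\rho_i})_i$, $w:=F(X)=(g_i\sqrt{\rho_i})_i$, and $J=D(I-XX^\top)$ with $D=\operatorname{diag}(\psi_i')$. Thus $\operatorname{adj}J=XX^\top\operatorname{adj}D$. In an orthonormal basis $U,V$ of $\mathcal T$,
$$\det\mathcal B=\frac{w^\top(\operatorname{adj}J)w}{\|w\|^2}=\frac{N\Omega}{\|w\|^2},\qquad
|\mathcal B(U,V)-\mathcal B(V,U)|=\frac{|\det(w,X,DX)|}{\|w\|}=\frac{\sqrt{\rho_1\rho_2\rho_3}\,|\Delta|}{\|w\|}.\tag{7}$$
The symmetric part of $\mathcal B$ therefore has determinant $(4N\Omega-\rho_1\rho_2\rho_3\Delta^2)/(4\|w\|^2)<0$, while $\det\mathcal B>0$.

**The game.** Choose a basis $V_1,V_3$ of $\mathcal T$ with $\mathcal B(V_1,V_1)=\mathcal B(V_3,V_3)=0$. By the two determinant signs, $\mathcal B(V_1,V_3)$ and $\mathcal B(V_3,V_1)$ have opposite signs and different absolute values. After swapping and rescaling, they equal $-3$ and $3+3b$ for some $b>0$. Set $V_2=0$ and $\Gamma_{jl}=\mathcal B(V_j,V_l)+l-j$, that is,
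$$\Gamma=\begin{pmatrix}0&1&-1\\-1&0&1\\1+3b&-1&0\end{pmatrix}.$$
For small $\varepsilon>0$, define
$$Z_j=X+\varepsilon V_j+\varepsilon^2(2-j)X/N,\qquad j=1,2,3.\tag{8}$$
Write $Z(\mu)=\sum_j\mu_jZ_j$ and $V(\mu)=\sum_j\mu_jV_j$. Uniformly over probability vectors $\mu$, Taylor's formula gives
$$F(Z(\mu))=F(X)+\varepsilon JV(\mu)+O(\varepsilon^2).\tag{9}$$
Let $P$ be the orthogonal projection of $\mathbb R^3$ onto $\mathbf 1^\perp$. Since $V_j\perp F(X)$ and $\langle X,F(X)\rangle=N$,
$$P\big(\langle Z_j-X,F(Z(\mu))\rangle\big)_{j}=\varepsilon^2P\Gamma\mu+O(\varepsilon^3).\tag{10}$$

**Remark C.1.** If $F$ were steepest descent for a norm with dual norm $\mathcal N$, then $\nabla\log\mathcal N(S)=F(S)/\langle S,F(S)\rangle$. Symmetry of the Hessian would make $\mathcal B$ symmetric, so $\Delta=0$ by (7). For $q=2$ and $q=3$, however, $\Delta$ tends to about $0.18$ and $0.85$ as $\rho\to(\frac35,\frac25,0)$.

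### C.2 Realizing Matrix Constraints by Examples

This subsection applies to any centered $Z_1,Z_2,Z_3\in\mathbb R^{k\times d_0}$ with $\|Z_j\|\le2$ and $\langle Z_j,X\rangle\ge1/2$ for some unit matrix $X$. Constants depend only on $\psi,k,d_0$.

Index the classes cyclically, and put $u_c=e_c-e_{c+1}$. Let $b_{jc}\in\mathbb R^{d_0}$ be $k$ times the sum of the first $c$ rows of $Z_j$. Then $Z_j=\frac1k\sum_cu_cb_{jc}^\top$. For a large number $L$, and each $j\in[3]$ and $c\in[k]$, include two examples in $\mathbb R^{d_0}\oplus\mathbb R^3\oplus\mathbb R^{3k}$:
$$(b_{jc},\,Le_j,\,Le_{jc})\ \text{ with label }c,\qquad(-b_{jc},\,-Le_j,\,Le_{jc})\ \text{ with label }c+1.\tag{11}$$
The *designated* constraint of each example compares its label with that of its partner. The two designated matrices are $u_c(b_{jc},Le_j,\pm Le_{jc})^\top$. Since $\sum_cu_c=0$, the $2k$ designated matrices of group $j$ average to $(Z_j,0)$.

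Now perturb every input by an arbitrary vector of norm less than $L^{-2}$. Let $\widehat Z_j=(Z_j,0)+O(L^{-2})$ be the perturbed average, and set
$$z_j(W)=\langle\widehat Z_j,W\rangle,\qquad \mu_j(z)=\frac{e^{-z_j}}{\sum_le^{-z_l}},\qquad\mu_t=\mu(z(W_t)).$$
Superscripts $0$ and $1$ denote the first $d_0$ columns of a matrix and its remaining columns.

**Lemma C.2 (Simulation).** *For large $L$, these datasets are separable. There is $\bar\eta>0$, depending only on $\psi,k,d_0,L,\beta$, such that whenever $\eta_0,\|W_0\|\le\bar\eta$,*
$$W^0_{t+1}=W^0_t+\eta_t\big(F(Z(\mu_t))+\zeta_t\big),\qquad\sum_{t<T}\eta_t\|\zeta_t\|\le C(\log L+L^{-2}H_T)\quad\text{for all }T,\tag{12}$$
$$\limsup_{T\to\infty}\frac{\|W_T^1\|+|m(W_T)-\min_jz_j(W_T)|}{H_T}\le\frac CL.\tag{13}$$

*Proof.* **Separability.** Take $W^0=X$. Choose auxiliary column $j$ to be $w_j/L$, where $\|w_j\|\le C$ and
$$u_c^\top w_j=\langle Z_j,X\rangle-u_c^\top Xb_{jc}\qquad\text{for all }c.$$
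This is solvable because the right sides sum to zero. Choose column $(j,c)$ to be $C'(e_c+e_{c+1})/L$.

Before perturbation, the designated margins of group $j$ equal $\langle Z_j,X\rangle\ge1/2$. All other margins exceed one if the constant $C'$ is large. Since $\|W\|\le C$, we obtain $c\le\|S\|\le CL$ on $K$, also after perturbation.

Apply Lemma 4.4 with $\delta=L^{-3}$, and require also $\bar\eta\le L^{-4}$. There is $t_0$ with $H_{t_0}\le C\log L$ such that $f(W_t)\le0$ and $\|\xi_t\|\le L^{-3}$ for $t\ge t_0$.

**Balance of the weights.** Fix $W$, and put $S=S(W)$, $\mu=\mu(z(W))$, $x=\|S^1\|$ and $\sigma=(x+L^{-2})/L$. Combine the *unperturbed* constraints using the weights $\lambda(W)$. Every auxiliary entry of the result is $O(L\sigma)$. We read these entries in three steps.

1. In column $(j,c)$, each row outside $\{c,c+1\}$ equals $-L$ times a sum of nondesignated weights. So all nondesignated weights are $O(\sigma)$.
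2. Row $c$ of that column then shows that the two designated weights $\lambda_{jc}^\pm$ differ by $O(\sigma)$.
3. Column $j$ equals $L\sum_c(\lambda_{jc}^++\lambda_{jc}^-)u_c+O(L\sigma)$. So consecutive sums $\lambda_{jc}^++\lambda_{jc}^-$ differ by $O(\sigma)$.

Thus every designated weight of group $j$ is within $O(\sigma)$ of their geometric mean, which is $e^{-z_j-f}$. Since all weights sum to one, each of these is within $O(\sigma)$ of $\mu_j/(2k)$. Hence
$$\|S^0-Z(\mu)\|\le C(x/L+L^{-2}).\tag{14}$$

Put $\chi=x^2/(1+x)$. For any fixed $c'>0$ and large $L$, we have $x/L\le c'\chi+C_{c'}L^{-2}$. This follows from AM–GM when $x\le1$, and from $\chi\ge x/2$ when $x\ge1$.

By (1) and $c\le\|S\|\le C(1+x)$,
$$\langle S^1,F(S)^1\rangle\ge c\chi,\qquad\|F(S)^1\|\le C\sqrt\chi,\qquad\|F(S)^0-F(Z(\mu))\|\le C(\chi+L^{-2}).\tag{15}$$
The last bound is immediate for $x\ge1$. For $x\le1$, (14) gives $\|S^0\|\ge1/4$. The block $F(S)^0$ depends on $S^1$ only through $S^1(S^1)^\top$, so it differs from $F(S^0)$ by $O(x^2)$. Applying (14) again gives the bound.

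**The imbalance is small on average.** Define
$$E(W)=f(W)-\log\sum_je^{-z_j(W)}.$$
By AM–GM, $E\ge0$. Also $\nabla E=-S+\sum_j\mu_j\widehat Z_j$, $\|\nabla E\|\le CL$, and $\nabla^2E\preceq CL^2I$. For $t\ge t_0$, (14) and (15) give
$$E(W_{t+1})-E(W_t)\le\eta_t\big(-c\chi_t+Cx_t/L+CL^{-2}\big)\le\eta_t\big(-\tfrac c2\chi_t+CL^{-2}\big).$$
Since $f(W_{t_0})\le0$ and $\|W_{t_0}\|\le C\log L$, we have $E(W_{t_0})\le C\log L$. Therefore, for $T\ge t_0$,
$$E(W_T)+\sum_{t_0\le t<T}\eta_t\chi_t\le C(\log L+L^{-2}H_T).\tag{16}$$

The last bound in (15) now proves (12), since the steps before $t_0$ contribute at most $C\log L$. The middle bound, Cauchy–Schwarz and (16) control $W_T^1$ as in (13). Finally, a log-sum-exp is within a constant of its largest exponent, so $|m-\min_jz_j|\le E+C$. This completes (13). ∎

### C.3 The Outward Spiral

**Lemma C.3 (Perturbed rock–paper–scissors).** *There are $c_0,\delta_0>0$, depending only on $b$, with the following property. Let $0<\alpha_t\le1$ and $\tau_T=\sum_{t<T}\alpha_t\to\infty$. Suppose that $z_t\in\mathbf 1^\perp$ satisfies*
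$$z_{t+1}=z_t+\alpha_t(P\Gamma\mu(z_t)+v_t),\qquad\|z_0\|\le\delta_0,\qquad\sum_{t<T}\alpha_t\|v_t\|\le\delta_0(1+\tau_T)\quad\text{for all }T.$$
*Put $\hat z_T=\sum_{t<T}\alpha_tP\Gamma\mu(z_t)$. Then $\|\hat z_T\|\ge c_0\tau_T$ for large $T$, and every unit vector of $\mathbf 1^\perp$ is a limit point of $\hat z_T/\|\hat z_T\|$.*

*Proof.* **Escape.** Let $\Sigma=\operatorname{diag}(1,1+b,1+2b)$, and let $\mu^*\propto(1,1+2b,1+b)$ be a probability vector. Direct multiplication gives $P\Gamma\mu^*=0$ and
$$u^\top\Gamma\Sigma u=b(u_1u_2+u_2u_3+u_1u_3)=-\tfrac b2\|u\|^2\qquad\text{for }u\perp\mathbf 1.$$
Let $\pi\propto\Sigma^{-1}\mu^*$ and $y(z)\propto\Sigma^{-1}\mu(z)$ be probability vectors. The function
$$\Psi(z)=\mathrm{KL}(\pi\,\|\,y(z))=\text{const}+\langle\pi,z\rangle+\log\sum_je^{-z_j}/\Sigma_{jj}$$
is convex, with gradient $\pi-y$ of norm at most two. We have $\Psi(0)>0$ because $\mu^*$ is not uniform.

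Write $\mu(z)=\kappa\Sigma y$, where $\kappa\ge1/(1+2b)$. Since $\Gamma\Sigma\pi$ is a multiple of $\mathbf 1$,
$$\langle\nabla\Psi,P\Gamma\mu\rangle=-\kappa(y-\pi)^\top\Gamma\Sigma(y-\pi)=\tfrac{\kappa b}2\|y-\pi\|^2.$$
On the set $\{\Psi\ge\Psi(0)/2\}$, this is at least some $2c_1>0$. If $\delta_0\le\min\{\Psi(0)/8,c_1/2\}$, convexity and induction on $T$ give
$$\Psi(z_T)\ge\Psi(0)-2\delta_0+2c_1\tau_T-2\delta_0(1+\tau_T)\ge\Psi(0)/2+c_1\tau_T.$$
We also have $\Psi(z)\le\Psi(0)+2\|z\|$ and $\|z_T-\hat z_T\|\le\delta_0(2+\tau_T)$. For small $\delta_0$, the first claim follows with $c_0=c_1/4$.

**Rotation.** Let $\omega(z,u)=\det(\mathbf 1,z,u)$, a multiple of the area form on $\mathbf 1^\perp$. With cyclic indices,
$$\omega(z,\Gamma e_j)=\Gamma_{j-1,j}(z_{j+1}-z_j)+(z_{j-1}-z_j),\qquad 1\le\Gamma_{j-1,j}\le1+3b.$$
Put $\tilde z=z-(\min_jz_j)\mathbf 1\ge0$. Then $\mu_j\le e^{-\tilde z_j}$, so for $z\perp\mathbf 1$,
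$$\omega(z,\Gamma\mu(z))\ge\sum_j\tilde z_j-(3+3b)\sum_j\mu_j\tilde z_j\ge\|z\|-C.$$
For small $\delta_0$ and large $t$, it follows that
$$\omega(\hat z_t,\Gamma\mu(z_t))\ge\|\hat z_t\|-C(1+\delta_0\tau_t)\ge\|\hat z_t\|/2.$$
Since $\|\hat z_t\|\asymp\tau_t$, the oriented angle from $\hat z_t$ to $\hat z_{t+1}$ is positive and of order $\alpha_t/\tau_t$. These angles tend to zero and their sum diverges, which proves the second claim. ∎

### C.4 Proof of Theorem 4.2

Use the matrices (8) in the datasets (11), with $L=\varepsilon^{-2}$ and any permitted perturbation. Then $n=6k$ and $d=d_0+3+3k\le3k+11$. The loss tends to zero by Lemma 4.4. Assume for now that $\eta_0,\|W_0\|\le\bar\eta$, with $\bar\eta\le L^{-4}$ as in Lemma C.2. Constants below do not depend on $\varepsilon$ or on the perturbation.

**The group margins spiral.** Put $z_t=Pz(W_t)$ and $\alpha_t=\varepsilon^2\eta_t$. The projection $P$ removes the common term $\langle X,W_{t+1}^0-W_t^0\rangle$ from the three increments, and $\|Z_j-X\|\le C\varepsilon$. By (10) and (12), the recursion of Lemma C.3 holds with
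$$\sum_{t<T}\alpha_t\|v_t\|\le C\Big(\varepsilon^3H_T+L^{-2}H_T+\varepsilon\sum_{t<T}\eta_t\|\zeta_t\|\Big)\le C\varepsilon\big(\log(1/\varepsilon)+\tau_T\big).$$
So Lemma C.3 applies for small $\varepsilon$. With $\nu_T=H_T^{-1}\sum_{t<T}\eta_t\mu_t$, we have
$$\hat z_T/\tau_T=P\Gamma(\nu_T-\mu^*).\tag{17}$$

**The spectral margin oscillates.** For large $T$, (9) and (12) give
$$W_T^0/H_T=F(X)+\varepsilon JV(\nu_T)+O(\varepsilon^2).\tag{18}$$
Since $V_j\perp F(X)$, each $z_j(W_T)/H_T$ equals $\langle X,W_T^0\rangle/H_T+O(\varepsilon^2)$.

Define $\Theta(Y)=\langle X,Y\rangle/\|Y\|_{\rm op}$ on $\mathcal V$. It is smooth near $F(X)$ because the values $\psi(s_i)$ are positive and distinct. Let $\Theta'$ be its derivative there. By (13) and (18), for large $T$,
$$\widehat\gamma(W_T)=\Theta(F(X))+\varepsilon\,\Theta'JV(\nu_T)+O(\varepsilon^2).$$

The functional $\Theta'$ is nonzero, since increasing a nonmaximal singular value increases $\Theta$. By homogeneity, $\Theta'F(X)=0$. Nondegeneracy of $\mathcal B$ gives $\mathcal V=J\mathcal T\oplus\mathbb RF(X)$, and $\nu\mapsto V(\nu)$ maps $\mathbf 1^\perp$ bijectively onto $\mathcal T$. Hence $\Theta'JV(\cdot)$ is nonzero on $\mathbf 1^\perp$.

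The map $P\Gamma$ is invertible on $\mathbf 1^\perp$, because there $u^\top\Gamma u'=\mathcal B(V(u),V(u'))$. By (17), there are a nonzero $w_*\perp\mathbf 1$, independent of $\varepsilon$, and a number $\gamma_\varepsilon$, independent of $T$, such that
$$\widehat\gamma(W_T)=\gamma_\varepsilon+\varepsilon\langle w_*,\hat z_T\rangle/\tau_T+O(\varepsilon^2).$$
Lemma C.3 now gives
$$\limsup_T\widehat\gamma(W_T)-\liminf_T\widehat\gamma(W_T)\ge2c_0\|w_*\|\varepsilon-C\varepsilon^2.$$
Fix $\varepsilon$ small enough that this is positive.

**Predictions change infinitely often.** Let $k=k_0$, so that $d_0=k-1$. Choose limit points $W,W'$ of the bounded sequence $W_T/H_T$ with $\widehat\gamma(W)\ne\widehat\gamma(W')$. Both are centered, since all updates are. Both have rank $k-1$ by (18).

Suppose that $W$ and $W'$ predict the same label wherever neither has a tie. As $W$ maps onto the centered vectors, any two classes $y,c$ tie strictly above all others at some input. Agreement near that input forces the rows to satisfy $W'_y-W'_c=\kappa_{yc}(W_y-W_c)$ with $\kappa_{yc}>0$. Any three rows of $W$ are affinely independent, so all $\kappa_{yc}$ are equal. Then $W'$ is a positive multiple of $W$, a contradiction.

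Thus $W$ and $W'$ strictly predict different labels on a nonempty open set. At each of its points, $W_T$ predicts both labels infinitely often.

**General step size and radius.** Multiply all inputs by $\vartheta>0$, and let $W_t$ be a run on the scaled data. Because $F$ is scale invariant, $\vartheta W_t$ is the run on the original data from $\vartheta W_0$ with steps $\vartheta\eta_t$. Choosing $\vartheta\max\{\eta_0,R_0\}\le\bar\eta$ completes the proof. ∎
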